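# CERTIFYING RARE QUANTILE CONSTRAINTS FROM INTERMEDIATE REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that must keep its return above a threshold with probability $1-\alpha$ cannot be validated from fewer than about $1/\alpha$ success-or-failure labels. Distributional critics use intermediate states and rewards in the hope of doing better. We determine, instance by instance, how much better any method can do. Let $\Delta$ be the total-variation distance from the trajectory law to the nearest Markov reward process that violates the constraint. Certification requires $\Omega(1/\Delta)$ rollouts. We prove that $\widetilde O(H/\Delta)$ rollouts of length $H$ suffice whenever the violation probability is at most $\alpha/2$, and that the factor $H$ cannot be removed. The bound is polylogarithmic in the number of states and needs no coverage, density, or minimum-probability assumption. With a simulator, we obtain corresponding bounds for certification and constrained policy optimization without the factor $H$. The main tool is a horizon-free, finite-sample bound on the error of Bellman estimates of small probabilities. For example, if one transition changes the return by at most $D$, then about $\alpha^{-1/k}\log(1/\alpha)$ samples per transition law locate the $\alpha$-quantile to within $(k-1)D$, up to a small relative change in $\alpha$. The exponent $1/k$ is optimal.

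## 1 INTRODUCTION

Quantile-constrained reinforcement learning (RL) maximizes expected return while limiting the probability of a poor outcome. In its violation-probability form, the problem is

$$\max_\pi\ \mathbb E[G^\pi]\qquad\text{subject to}\qquad \Pr(G^\pi\le q)\le\alpha. \tag{1}$$

In safety-critical applications, $\alpha$ may be so small that the available data contain no violation at all.

Anonymous (2027) proposes *distributional credit assignment* for (1). Its premise is that a critic trained by Bellman updates on intermediate rewards gives better risk information than terminal binary outcomes. Its analysis takes the critic's accuracy as an input, so the premise itself remains unproved. We ask when it holds, how large the gain can be, and whether another method could gain more.

Three difficulties arise:

1. An additive error of order $n^{-1/2}$ says nothing about a probability far below $1/n$. Relative errors are needed, and these can compound over the horizon.
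2. A violation may be caused by transitions that never appear in the data. Asymptotic variances do not register such transitions, but a valid certificate must account for them.
3. The models that violate the constraint form a nonconvex set. Separating the true model from each of them does not separate it from all of them at once, especially when most states are never visited.

Our approach rests on the *fault-adjusted risk*. This is the largest violation probability obtainable by forcing some transitions, divided by a price for each transition forced. We prove four results.

- Bellman estimates of the risk and its gradient are accurate relative to the fault-adjusted risk. The required sample size is the price times the *logarithm* of the inverse risk (Theorem 1).
- The number of on-policy rollouts needed for certification lies between $\Omega(1/\Delta)$ and $\widetilde O(H/\Delta)$ on every instance (Theorem 2). The factor $H$ is necessary (Proposition 1).
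- The number of adaptive simulator calls needed is given by an explicit convex program, up to logarithmic factors and the cost of querying each transition law once (Theorem 3).
- The same prices determine which policies a safe learner can return when solving (1) (Theorem 4).

Thus, up to the stated factors, intermediate observations reduce the cost of certification from $1/\alpha$ to $1/\Delta$. The gain can be exponential. It is absent when one unseen transition suffices for failure.

## 2 RELATED WORK

We draw on three lines of research.

**Chance-constrained and distributional RL.** Chow et al. (2018) track the remaining budget in an augmented state. Anonymous (2027) combines this state with a distributional critic (Bellemare et al., 2017), and Lu and Yi (2026) study Bellman certificates for learning chance-constrained Markov decision processes (MDPs). Zhang et al. (2023) and Cheng and Zhang (2026) give statistical rates for estimating return distributions. Our focus is on tail levels far below the reciprocal of the sample size, and on bounds that hold for each instance.

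**Statistical benefits of Bellman updates.** The closest works are the following.

- Cheikhi and Russo (2023) characterize the asymptotic advantage of temporal-difference (TD) learning over Monte Carlo.
- Cheng and Weare (2024) show that TD learning can be exponentially more efficient for rare events. They prove a central limit theorem and bound the relative asymptotic variance in finite chains. This gives sample sizes polynomial in the number of states under conditions on the transition probabilities.
- Huang et al. (2024) show that the data needed for tail probabilities of independent sums depend strongly on the tails of the summands. Shalev-Shwartz et al. (2017) observe that redundant subsystems can be validated with far less data than a monolithic system.

The possibility of a large gain is therefore known. We give finite-sample guarantees for arbitrary transition laws, together with lower bounds on every instance.

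**Hypercontractivity and two-point bounds.** Functions whose means are stable under fixing a few coordinates are called *global*. Their theory is due to Keevash et al. (2024) and Keller et al. (2023). Our Lemmas 1 and 2 are variants of the latter paper's hypercontractive and level-$d$ inequalities, and they follow its proof strategy. We include proofs because we need vector values and linear dependence on coordinate-specific prices. Maximizing over priced restrictions is also familiar from work on spread set systems (Alweiss et al., 2021). Two-point lower bounds are classically tight for linear functionals on convex classes (Donoho and Liu, 1991). That theory does not cover Markov trajectory laws, which do not form a convex class.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Episodes start from a fixed state and have length $H$. For $\gamma\in(0,1]$, let

$$G=\sum_{t<H}\gamma^tR_t,\qquad Y=\mathbf 1\{G\le q\},\qquad p=\mathbb E Y.$$

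The environment has $d$ independent *sources* of randomness. Source $i$ has a known standard Borel outcome space $\Omega_i$ and an unknown law $P_i$. A *model* is any choice $P=(P_1,\dots,P_d)$. An episode is a known measurable function of the table of outcomes $\omega\sim\bigotimes_iP_i$ and of the policy's independent random seed. Two cases are of particular interest.

- **Tabular MDPs.** There is one source for each triple $(t,s,a)$, and its outcome is the reward and next state. A simulator call samples one source.
- **Observed disturbances.** Here $(R_t,S_{t+1})=\Phi_t(S_t,A_t,\omega_t)$ with $\Phi_t$ known. States and actions may be continuous. Each episode supplies one sample of every source.

The spaces $\Omega_i$ describe what is considered possible and may be much larger than the true supports. Our upper bounds include stationary environments. Our lower bounds concern the class just defined, in which laws may vary with time.

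A model is *unsafe* if $p>\alpha$. A procedure is *$\delta$-sound* if, on every unsafe model, it issues a certificate with probability at most $\delta$.

Throughout, $\alpha,\varepsilon\in(0,\frac12]$ and $\delta\in(0,\frac14]$. The letter $C$ denotes absolute constants, which we do not optimize, and

$$\ell(x)=\max\{4,\log_2(1/x)\}.$$

### 3.2 BELLMAN ESTIMATES AND FAULT-ADJUSTED RISK

Given $n_i$ independent samples of each source $i$, let $\widehat P_i$ be their empirical law. The *Bellman estimate* $\widehat p$ is the violation probability in the model $\widehat P$.

Consider a tabular MDP and a policy that depends on the remaining requirement $b$. Then $\widehat p=\widehat F_0(s_0,q)$, where $\widehat F_H(s,b)=\mathbf 1\{b\ge0\}$ and

$$\widehat F_t(s,b)=\sum_a\pi_t(a\mid s,b)\ \mathbb E_{(R,S')\sim\widehat P_{t,s,a}}\Big[\widehat F_{t+1}\Big(S',\frac{b-R}{\gamma}\Big)\Big].$$

This is an exact distributional critic in which each observed transition is reused at every value of $b$. The gradient $\nabla_\theta\widehat p$ is the risk-advantage formula of Anonymous (2027), evaluated in $\widehat P$.

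A *fault* $(J,z)$ forces each source $i\in J$ to take the value $z_i\in\Omega_i$. Let $p^{J,z}$ be the resulting violation probability. For prices $c_i\ge1$, write $c_J=\prod_{i\in J}c_i$. We use this product notation for other vectors too. The *fault-adjusted risk* is

$$\Gamma_c=\sup_{J,z}\ \frac{p^{J,z}}{c_J}. \tag{2}$$

The empty fault is allowed, so $p\le\Gamma_c\le1$. A scalar $c$ means equal prices, and $\widehat\Gamma_c$ denotes (2) in the model $\widehat P$.

Our procedures take $\Lambda$ samples per unit of price, where

$$\Lambda(\delta,K)=\Big\lceil 14400\,\varepsilon^{-2}\,\ell(\alpha)\big\{\ell(\varepsilon\alpha/4)\log_2(K+1)+\ell(\delta)\big\}\Big\rceil. \tag{3}$$

Here $K$ counts the single-source faults that must be considered.

### 3.3 CERTIFICATION FROM ROLLOUTS

Consider the Markov reward process induced by a Markov policy on $S$ states. Each *node* $v=(t,s)$ has a known compact set $\Omega_v$ of possible reward–successor pairs. A model assigns an arbitrary law to each $\Omega_v$. For a deterministic policy, these are exactly the processes induced by MDPs. For a randomized policy, this formulation treats action probabilities as part of the unknown process.

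Most nodes may never be observed, so we recombine trajectories only at frequently visited ones. For rounds $j=1,2,\dots,\lfloor\log_2(8H/(\varepsilon\alpha))\rfloor$, set

$$\Lambda_j=\Lambda\big(2^{-j-1}\delta,(HS)^2\big),\qquad N_j=2^{j+4}\Lambda_j.$$

**Step 1: Select checkpoints.** Draw $N_j$ rollouts and let $U_v$ count the visits to $v$. Call $v$ a *checkpoint* if $U_v\ge32\Lambda_j$. The initial node is always a checkpoint. Give each checkpoint the price $c_v=U_v/(8\Lambda_j)\ge4$.

**Step 2: Collect excursions.** An *excursion* runs from a checkpoint to the next checkpoint or to the end of the episode. Draw $N_j$ fresh rollouts and keep the first $\lceil U_v/8\rceil$ excursions from each checkpoint $v$. If there are too few, go to the next round.

**Step 3: Test the risk.** Treat checkpoints as sources and all possible excursions as their outcomes. Issue a certificate if $\widehat\Gamma_c\le(1-\varepsilon/2)\alpha$.

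If the initial node is the only checkpoint, this is a Monte Carlo test. If every node is a checkpoint, it uses full Bellman updates.

## 4 THEORETICAL ANALYSIS

We begin with estimation error and then turn to certification and optimization. The proofs are in Appendices A–C.

### 4.1 ERROR BOUNDS FOR RISK AND RISK-GRADIENT ESTIMATION

The following condition is used only for gradients. It holds for finite action sets and positive differentiable policies with bounded scores.

**Assumption 1 (Bounded scores).** Near the parameter considered, the scores $\psi_t=\nabla_\theta\log\pi_\theta(A_t\mid\text{history})$ satisfy $\|\psi_t\|_2\le C_s$ and are martingale differences given $\omega$. Moreover, $\nabla_\theta\mathbb E[Y\mid\omega]=\mathbb E[Y\sum_t\psi_t\mid\omega]$.

**Theorem 1 (Error of Bellman estimates).** *Fix any model, any history-dependent policy, prices $c_i\ge1$, and a positive $\beta\in[\Gamma_c,1]$. Suppose that*

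$$n_i\ \ge\ 900\,c_i\,\ell(\beta)\,\ell(\delta)/\varepsilon^2\qquad\text{for every source }i. \tag{4}$$

*Then $|\widehat p-p|\le\varepsilon\beta$ with probability at least $1-\delta$. Under Assumption 1, with probability at least $1-\delta$,*

$$\|\nabla_\theta\widehat p-\nabla_\theta p\|_2\le4\varepsilon\beta\,C_s\sqrt{H\ell(\beta)}.$$

Condition (4) involves neither the horizon nor the number of states, actions, or outcomes. Suppose that forcing $j$ outcomes multiplies the risk by at most $c^j$, for every $j$. Then $\Gamma_c=p$, and $O(c\log(1/p)/\varepsilon^2)$ samples per source give relative error $\varepsilon$ at fixed confidence. Averaging terminal labels takes order $1/(p\varepsilon^2)$ episodes.

The logarithm reflects the actual variance. If violation means that $d$ fair bits are all zero, then $\Gamma_2=p=2^{-d}$ and $\operatorname{Var}(\widehat p)/p^2=(1+1/n)^d-1\ge d/n$.

Theorem 1 also gives distribution-free confidence intervals for extreme quantiles. Let $Q_a$ and $\widehat Q_a$ be the lower $a$-quantiles of $G$ under $P$ and $\widehat P$.

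**Corollary 1 (A $k$-th root law for quantiles).** *Suppose that, for every seed, changing one source changes $G$ by at most $D$. Let $k\ge1$ be an integer, and take $n\ge C\alpha^{-1/k}\ell(\alpha)\ell(\delta)/\varepsilon^2$ samples per source. With probability at least $1-\delta$,*

$$\widehat Q_{(1-\varepsilon)\alpha}-(k-1)D\ \le\ Q_\alpha\ \le\ \widehat Q_{(1+\varepsilon)\alpha}+(k-1)D.$$

*Conversely, there is an instance of this type on which any lower confidence bound of level $3/4$ needs $n\ge\alpha^{-1/k}/(2k)$ to exceed $Q_\alpha-kD$ with probability at least $3/4$.*

### 4.2 SAMPLE COMPLEXITY OF CONSTRAINT CERTIFICATION

**Rollouts.** In the setting of Section 3.3, let $\mathbb P_P$ be the law of one trajectory. Assume that some model is unsafe, since otherwise no data are needed. Define

$$\Delta=\inf\big\{\mathrm{TV}(\mathbb P_P,\mathbb P_{P'}):\ P'\text{ is unsafe}\big\}. \tag{5}$$

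**Theorem 2 (Certification from rollouts).** *The procedure of Section 3.3 is $\delta$-sound. On every model with $p\le(1-\varepsilon)\alpha$, the following hold.*

*(i) With probability at least $1-\delta$, the procedure issues a certificate within*

$$\frac{C\,H}{\varepsilon^2\,\Delta}\,\log^3\frac{HS}{\varepsilon\alpha\delta}\quad\text{rollouts.}$$

*(ii) Any $\delta$-sound procedure that certifies within $N$ rollouts with probability at least $3/4$ has $N\ge1/(2\Delta)$. If it observes only the terminal labels, then $N\ge1/(2\alpha)$.*

Part (ii) is an elementary two-point bound. Part (i) says that excluding all unsafe models costs little more than excluding the nearest one. The procedure does not know $\Delta$, and it may observe a vanishing fraction of the states. The next result shows that the gap of $H$ is real.

**Proposition 1 (The horizon factor is necessary).** *Whenever $2\ell(\alpha)+2\le H\le S\le1/\alpha$, there is a model with $p=0$ on which every procedure as in Theorem 2(ii) has $N\ge H/(240\Delta)$.*

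**Simulator access.** Now let the outcome spaces be finite, with $K=\sum_i|\Omega_i|$. The policy may be randomized and history-dependent, and sources may be queried adaptively. Define

$$T=\min\Big\{\sum_{i=1}^dc_i:\ c_i\ge1,\quad \prod_{i\in J}c_i\ge\frac{p^{J,z}}{\alpha}\ \text{ for every fault }(J,z)\Big\}. \tag{6}$$

This program is convex in the variables $\log c_i$, and it is feasible exactly when $p\le\alpha$.

**Theorem 3 (Certification with a simulator).** *There is a $\delta$-sound procedure with the following guarantee. On every model with $p\le(1-\varepsilon)\alpha$, it certifies with probability at least $1-\delta$ within*

$$C\,\varepsilon^{-2}\,T\,\log^5\frac{K}{\varepsilon\alpha\delta}\quad\text{calls.}$$

*On the same model, any $\delta$-sound procedure that certifies within $M$ calls with probability at least $3/4$ has $M\ge(T-2d)/(4\ell(\alpha))$.*

### 4.3 CONSTRAINED POLICY OPTIMIZATION

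Keep the outcome spaces finite. Let $\Pi$ be a finite class of history-dependent policies whose returns lie in an interval of length $W$. Write $V(\pi)=\mathbb E[G^\pi]$ and

$$\kappa(\pi)=\inf\{c\ge1:\Gamma_c(\pi)\le\alpha\},$$

with $\kappa(\pi)=\infty$ if $\pi$ is infeasible. A learner returns a policy or abstains. It is $\delta$-sound if, on every model, it returns an infeasible policy with probability at most $\delta$.

**Theorem 4 (Safely learnable policies).** *Let $\Lambda_\Pi=\Lambda(\delta/(2|\Pi|),K)$, and suppose that $n$ samples per source are available.*

*(i) Call $\pi$ admissible if $p(\pi)\le(1-\varepsilon)\alpha$ and $\kappa(\pi)\le n/(2\Lambda_\Pi)$. There is a $\delta$-sound learner such that, whenever an admissible policy exists, with probability at least $1-\delta$ it returns a feasible $\widehat\pi$ with*

$$V(\widehat\pi)\ \ge\ \max_{\pi\ \text{admissible}}V(\pi)-\varepsilon W.$$

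*(ii) Every $\delta$-sound learner returns any given policy with $\kappa(\pi)>2\ell(\alpha)n$ with probability at most $2\delta$.*

For $\delta\le1/(8|\Pi|)$, part (ii) excludes all such policies simultaneously with probability at least $3/4$. Up to logarithmic factors and the margin $\varepsilon$, the best a safe learner can do is therefore to solve (1) under the extra constraint $\kappa(\pi)\le n$.

## 5 EXAMPLES

**A single point of failure.** Suppose one possible outcome at the initial node makes violation certain. Mixing in that outcome with weight just above $\alpha$ shows that $\Delta\le\alpha$. No critic can then improve on the Monte Carlo order $1/\alpha$.

**Redundancy.** Take one state, $H=k$, $\gamma=1$, possible rewards $\{0,-1\}$, and $q=-k$. Let the true rewards be zero. An unsafe model must give reward $-1$ with probability above $\alpha^{1/k}$ at some step, so $\Delta\ge\alpha^{1/k}$. About $\alpha^{-1/k}$ rollouts certify the constraint, although none contains a violation.

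**Accumulated shocks.** In the synthetic environment of Anonymous (2027), losses come from independent shocks of probability $u$. Consider the simplified version in which violation means at least $k$ shocks in $H$ steps.

Condition on violation. By further conditioning on the time of the $k$-th shock, the shock count is stochastically at most $k+\mathrm{Bin}(H-k,u)$. By exchangeability, the set of shocks is dominated by the union of a uniform $k$-set and an independent set of density $u$. It therefore contains a given set $J$ with probability at most $(u+k/H)^{|J|}$. Forcing a step to have no shock cannot increase the risk, so Bayes' rule gives

$$\Gamma_c=p\qquad\text{for}\qquad c=1+\frac{k}{Hu}.$$

When $Hu=1$ and $2\le k\le H$, we have $k^{-k}/4\le p\le1/k!$. Theorem 1 gives constant relative accuracy from $O(k^2\log k)$ episodes. Observing one violation takes at least $k!$ episodes on average.

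## 6 CONCLUSION

The value of intermediate rewards for a quantile constraint is governed by the distance to the nearest unsafe model. Bellman estimates, adjusted for unobserved faults, attain this value up to the factors stated above.

These results are statistical. Theorem 1 and Corollary 1 require evaluating only one empirical model. The general certificates may enumerate quasi-polynomially many faults, and we do not claim a polynomial-time implementation. Efficient certificates and extensions to critics with function approximation remain open.

## A PROOFS OF THE ERROR BOUNDS

### A.1 TWO INEQUALITIES ON PRODUCT SPACES

Functions in this subsection are bounded and measurable on a product of finitely many standard Borel probability spaces. They take values in a separable real Hilbert space $\mathcal H$. We write $|\cdot|$ for its norm and $\|g\|_m=(\mathbb E|g|^m)^{1/m}$.

Let $E_i$ integrate out coordinate $i$, and let $D_i=\mathrm{Id}-E_i$. The Hoeffding decomposition is the orthogonal sum

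$$g=\sum_Ig_I,\qquad g_I=\prod_{i\in I}D_i\prod_{i\notin I}E_i\,g.$$

For scalar or coordinate-dependent weights $\tau$, define

$$\mathcal N_\tau(g)^2=\sum_I\tau_I\|g_I\|_2^2.$$

Let $\partial_{J,z}g=(\prod_{i\in J}D_i\,g)(z,\cdot)$, a function of the coordinates outside $J$. Its components are $(\partial_{J,z}g)_I=g_{I\cup J}(z,\cdot)$. For disjoint $J$ and $J'$, we have $\partial_{J',z'}\partial_{J,z}=\partial_{J\cup J',(z,z')}$.

**Lemma 1.** *For every real $m\ge4$,*

$$\|g\|_m\le\sup_{J,z}\,(2m)^{|J|}\,\mathcal N_{4m}(\partial_{J,z}g).$$

*Proof.* We treat one coordinate, tensorize, and then bound the resulting sum.

**Step 1: One coordinate.** Let $a\in\mathcal H$, and let $y$ be a bounded random vector with mean zero. On $[0,1]$, the second derivative of $s\mapsto|a+sy|^m$ is at most $m^2|y|^2(|a|+|y|)^{m-2}$. Separating the cases $(m-1)|y|\le|a|$ and $(m-1)|y|>|a|$ gives

$$(|a|+|y|)^{m-2}\le3|a|^{m-2}+(m|y|)^{m-2}.$$

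The first-order Taylor term has mean zero. Taylor's theorem and convexity of $x\mapsto x^{m/2}$ therefore yield

$$\begin{aligned}\mathbb E|a+y|^m&\le|a|^m+\tfrac32m^2|a|^{m-2}\,\mathbb E|y|^2+m^m\,\mathbb E|y|^m\\&\le\big(|a|^2+3m\,\mathbb E|y|^2\big)^{m/2}+m^m\,\mathbb E|y|^m.\end{aligned} \tag{7}$$

**Step 2: Tensorization.** We claim that

$$\|g\|_m^m\le\sum_Jm^{m|J|}\ \mathbb E_z\big[\mathcal N_{3m}(\partial_{J,z}g)^m\big], \tag{8}$$

where $z$ has the product law on $J$. We use induction on the number $d$ of coordinates, for all $\mathcal H$ simultaneously. The case $d=0$ is an equality.

Applying (7) in coordinate $d$ gives

$$\|g\|_m^m\le\|\widetilde g\|_m^m+m^m\,\mathbb E_z\|\partial_{\{d\},z}g\|_m^m.$$

Here $\widetilde g=(E_dg,\sqrt{3m}\,D_dg)$ is a function of the first $d-1$ coordinates, with values in $\mathcal H\oplus L^2(P_d;\mathcal H)$. For $d\notin J$, we have $\mathcal N_{3m}(\partial_{J,z}\widetilde g)=\mathcal N_{3m}(\partial_{J,z}g)$. The induction hypothesis bounds the first term by the summands of (8) with $d\notin J$, and the second by those with $d\in J$.

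**Step 3: Summation.** Let $B$ be the supremum in the lemma. Since $m\le2^{m-2}$, we have $m^m\le m(2m)^{m-2}$. Hence (8) implies

$$\begin{aligned}\|g\|_m^m&\le B^{m-2}\sum_Jm^{|J|}\,\mathbb E_z\big[\mathcal N_{3m}(\partial_{J,z}g)^2\big]\\&=B^{m-2}\sum_I\|g_I\|_2^2\sum_{J\subseteq I}m^{|J|}(3m)^{|I\setminus J|}\\&=B^{m-2}\,\mathcal N_{4m}(g)^2\ \le\ B^m.\qquad\square\end{aligned}$$

**Lemma 2.** *Let $c_i\ge1$ and $0<\beta\le1$. Suppose that*

$$|f|\le1\qquad\text{and}\qquad\mathbb E|f(z,\cdot)|\le c_J\beta\quad\text{for every }(J,z). \tag{9}$$

*Set $L=\ell(\beta)$, $\tau_i=1/(4Lc_i)$, and $w_i=2c_i$. Then, for every $(J,z)$,*

$$\mathcal N_\tau(\partial_{J,z}f)\le e\beta\,w_J.$$

*Proof.* Let $B=\sup_{J,z}\mathcal N_\tau(\partial_{J,z}f)/w_J$, which is finite. Fix $(J,z)$ and put $h=\partial_{J,z}f$.

Expanding $\prod_{i\in J}D_i$ into $2^{|J|}$ terms and using (9) gives $\|h\|_1\le w_J\beta$ and $\|h\|_\infty\le w_J$. Therefore

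$$\|h\|_{L/(L-1)}\le w_J\beta^{1-1/L}\le e\beta\,w_J.$$

Let $g=\sum_I\tau_Ih_I$. Since $4L\tau_i^2\le\tau_i$, every $J'$ disjoint from $J$ satisfies

$$\begin{aligned}(2L)^{|J'|}\mathcal N_{4L}(\partial_{J',z'}g)&\le(2L)^{|J'|}\tau_{J'}\,\mathcal N_\tau(\partial_{J',z'}h)\\&\le(2L)^{|J'|}\tau_{J'}w_{J'}\,w_JB=w_JB.\end{aligned}$$

Lemma 1 gives $\|g\|_L\le w_JB$. By Hölder's inequality,

$$\mathcal N_\tau(h)^2=\mathbb E\langle h,g\rangle\le e\beta\,w_J^2B.$$

Dividing by $w_J^2$ and taking the supremum gives $B^2\le e\beta B$. $\square$

### A.2 PROOF OF THEOREM 1

We prove a statement for general functions and then apply it to the risk and its gradient.

**Proposition 2.** *If $f$ satisfies (9) and the sample sizes satisfy (4), then*

$$\Big|\int f\,d\widehat P-\int f\,dP\Big|\le\varepsilon\beta$$

*with probability at least $1-\delta$.*

*Proof.* Let $X_{i,1},\dots,X_{i,n_i}$ be the samples of source $i$. Regard the estimation error $g$ as a function of all these independent variables. Its Hoeffding decomposition is

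$$g=\sum_{I\ne\emptyset}\frac1{n_I}\sum_{(j_i)_{i\in I}}f_I\big((X_{i,j_i})_{i\in I}\big). \tag{10}$$

Use the notation of Lemma 2. Set $m=\ell(\delta)$ and $\rho=\max_i16mLc_i/n_i$. Since $16e^4<900$, condition (4) gives $\rho\le e^{-4}\varepsilon^2$. Also, $4m/n_i\le\rho\tau_i$.

We bound each term in Lemma 1. For the empty derivative, Lemma 2 gives

$$\mathcal N_{4m}(g)^2=\sum_{I\neq\emptyset}\frac{(4m)^{|I|}}{n_I}\|f_I\|_2^2\le\rho\,\mathcal N_\tau(f)^2\le\rho(e\beta)^2.$$

By (10), a derivative in two samples of the same source vanishes. Any other nonempty derivative $\partial g$ selects one sample from each source in a set $J$, with values $z$. It satisfies

$$(2m)^{|J|}\mathcal N_{4m}(\partial g)\le\frac{(2m)^{|J|}}{n_J}\,\mathcal N_\tau(\partial_{J,z}f)\le e\beta\prod_{i\in J}\frac{4mc_i}{n_i}\le e\beta\rho.$$

Lemma 1 yields $\|g\|_m\le e\beta\sqrt\rho\le\varepsilon\beta/e$. Markov's inequality then gives $\Pr(|g|>\varepsilon\beta)\le e^{-m}\le\delta$. $\square$

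*Proof of Theorem 1.* The function $f(\omega)=\mathbb E[Y\mid\omega]$ satisfies (9) because $\Gamma_c\le\beta$. Proposition 2 proves the first claim.

For the gradient, put $\Psi=\sum_t\psi_t$, $\sigma=C_s\sqrt H$, and $L=\ell(\beta)$. A Hilbert-space martingale with $H$ increments of norm at most $C_s$ satisfies

$$\Pr(|\Psi|\ge x)\le2e^{-x^2/(2\sigma^2)}$$

(Pinelis, 1994, Theorem 3.5). Integrating this bound gives $\mathbb E[|\Psi|^L\mid\omega]\le2(L\sigma^2)^{L/2}$.

Hölder's inequality in the model with fault $(J,z)$ now gives

$$\mathbb E|\nabla_\theta f(z,\cdot)|\le(c_J\beta)^{1-1/L}\,2^{1/4}\sigma\sqrt L\le4c_J\beta\,\sigma\sqrt L.$$

Moreover, $|\nabla_\theta f|\le\sigma$ everywhere, which also justifies differentiating under the integral. Thus $\nabla_\theta f/(4\sigma\sqrt L)$ satisfies (9), and Proposition 2 applies. $\square$

### A.3 ESTIMATING THE FAULT-ADJUSTED RISK

Call finite sets $Z_i\subseteq\Omega_i$ *dominating* if every outcome of source $i$ can be replaced by an element of $Z_i$ without decreasing $f=\mathbb E[Y\mid\omega]$, whatever the other outcomes are. Finite outcome spaces dominate themselves. In every model, the supremum in (2) can be restricted to faults with values in dominating sets.

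**Lemma 3.** *Suppose there are dominating sets of total size at most $K$. Let $c_i\ge2$ and $n_i\ge\Lambda(\delta,K)c_i$. With probability at least $1-\delta$, simultaneously for all price vectors $c'\ge c$,*

$$|\widehat\Gamma_{c'}-\Gamma_{c'}|\le\frac\varepsilon4\max\{\Gamma_c,\alpha\}. \tag{11}$$

*Proof.* Put $\beta=\max\{\Gamma_c,\alpha\}$. It suffices to prove

$$|\widehat p^{J,z}-p^{J,z}|\le\frac\varepsilon4\,c_J\beta$$

for all faults with values in the dominating sets.

If $|J|\ge\ell(\varepsilon\alpha/4)$, the right side is at least one. At most $(K+1)^{\ell(\varepsilon\alpha/4)}$ faults remain. For each of them, $f(z,\cdot)$ satisfies (9) with $\min\{1,c_J\beta\}\ge\alpha$ in place of $\beta$. Apply Proposition 2 with accuracy $\varepsilon/4$ and take a union bound. Definition (3) supplies the required sample sizes. $\square$

On the event (11), we have two implications:

$$\widehat\Gamma_c\le(1-\varepsilon/2)\alpha\ \Longrightarrow\ p\le\alpha, \tag{12}$$

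$$\Gamma_c\le(1-\varepsilon)\alpha\ \Longrightarrow\ \widehat\Gamma_c\le(1-\varepsilon/2)\alpha. \tag{13}$$

For (12), note that $p>\alpha$ would give $\widehat\Gamma_c\ge(1-\varepsilon/4)\Gamma_c>(1-\varepsilon/2)\alpha$. Implication (13) is immediate.

## B PROOFS OF THE SAMPLE-COMPLEXITY BOUNDS

### B.1 PROOF OF THEOREM 2

The proof has five steps. We first establish soundness and control the visit counts. The central step converts any fault that obstructs certification into a nearby unsafe Markov model. We then count rollouts and prove the lower bounds.

In Steps 1–3, fix a round $j$ and write $\Lambda=\Lambda_j$, $N=N_j$, and $\delta_j=2^{-j-1}\delta$.

**Step 1: Soundness.** Condition on the first batch, which fixes the checkpoints, prices, and sample sizes. Attach to each checkpoint an independent infinite list of independent excursions drawn from the true model. Generate the second batch by using the next unused excursion at every checkpoint visit. By the Markov property, this produces independent rollouts with the correct law.

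Whenever the test is performed, it uses exactly the first $\lceil U_v/8\rceil\ge\Lambda c_v$ entries of list $v$. We may therefore analyze these entries as independent samples, without conditioning on whether the test is performed.

For each checkpoint and each possible endpoint, choose an excursion of smallest discounted reward. Here termination counts as one endpoint, and a minimizer exists by compactness. Substituting it for another excursion with the same endpoints leaves the rest of the trajectory unchanged and cannot increase $G$. The chosen excursions thus form dominating sets of total size at most $(HS)^2$.

By Lemma 3 and (12), round $j$ certifies an unsafe model with probability at most $\delta_j$. Summing over rounds proves soundness.

**Step 2: Visit counts.** Let $\mu_v$ be the probability that a rollout visits $v$, and let $U_v'$ be its count in the second batch. A binomial variable $X$ satisfies

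$$\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8},\qquad \Pr(X\ge x)\le e^{-x/6}\quad\text{for }x\ge2\,\mathbb EX.$$

Hence, except with probability $3HSe^{-2\Lambda}\le\delta_j$, every node satisfies:

- $U_v<\max\{2N\mu_v,32\Lambda\}$;
- if $N\mu_v\ge16\Lambda$, then both $U_v$ and $U'_v$ exceed $N\mu_v/2$.

Assume these properties. At a checkpoint, the first gives $N\mu_v>U_v/2\ge16\Lambda$. The second then gives $U'_v>U_v/4\ge\lceil U_v/8\rceil$, so the test is performed. The second property also yields

$$\frac{4\mu_v}{c_v}<\frac{64\Lambda}{N}\ \text{ at checkpoints},\qquad \mu_v<\frac{64\Lambda}{N}\ \text{ at all other nodes}. \tag{14}$$

**Step 3: From a fault to an unsafe model.** Suppose that a nonempty fault $(J,z)$ of the excursion model satisfies $p^{J,z}/c_J>\alpha/2$. We show that

$$\Delta\le64H\Lambda/N. \tag{15}$$

The faulted process need not be Markov on the original nodes, because two excursions can meet at a node and continue differently. To handle this, partition its violating trajectories according to the subset of $J$ that they visit. Some subset $J'$ carries probability at least $2^{-|J|}p^{J,z}>0$.

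Let $E$ be the set of violating trajectories that visit exactly the checkpoints $J'$ among $J$ and follow $z_v$ from each $v\in J'$. Since $E$ is nonempty, the excursions $z_v$ for $v\in J'$ lie on a common trajectory. Their transitions therefore occupy disjoint time intervals.

Define a Markov model $P'$ as follows.

- At $v\in J'$, take the first outcome of $z_v$ with probability $4/c_v\le1$, and otherwise sample from $P_v$.
- At each interior node of such an excursion, take the outcome prescribed by that excursion.
- Leave all other nodes unchanged.

Because the time intervals are disjoint, these rules are consistent and modify at most $H$ nodes.

Outside those intervals, trajectories in $E$ use the original transition laws, both under $P'$ and in the faulted process. Within the interval of $z_v$, the model $P'$ follows $z_v$ with probability at least $4/c_v$. Consequently,

$$\mathbb P_{P'}(E)\ \ge\ 2^{-|J|}p^{J,z}\prod_{v\in J'}\frac4{c_v}\ \ge\ 2^{|J|}\,\frac{p^{J,z}}{c_J}\ >\ \alpha.$$

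Thus $P'$ is unsafe. Coupling the two Markov models until their first disagreement and using (14) gives

$$\mathrm{TV}(\mathbb P_P,\mathbb P_{P'})\le\sum_v\mu_v\,\mathrm{TV}(P_v,P'_v)\le\frac{64H\Lambda}{N}.$$

This proves (15).

**Step 4: Number of rollouts.** Let $j^*$ be the first integer with $2^{j^*}>4H/\Delta$. Since $\Delta\ge\alpha-p\ge\varepsilon\alpha$, we have

$$2^{j^*}\le8H/\Delta\le8H/(\varepsilon\alpha).$$

Thus $j^*$ is among the scheduled rounds.

In that round, $64H\Lambda/N<\Delta$. On the event of Step 2, Step 3 therefore gives

$$\Gamma_c\le\max\{p,\alpha/2\}\le(1-\varepsilon)\alpha.$$

By (13), a certificate is issued by round $j^*$ with probability at least $1-2\delta_{j^*}\ge1-\delta$. The number of rollouts used is at most

$$2\sum_{j\le j^*}N_j\le512H\Lambda_{j^*}/\Delta.$$

Substituting (3) proves part (i).

**Step 5: Lower bounds.** For any unsafe $P'$, the probabilities of certifying within $N$ rollouts under $P$ and $P'$ differ by at least $1/2$. They differ by at most $N\,\mathrm{TV}(\mathbb P_P,\mathbb P_{P'})$. Taking the infimum gives $N\ge1/(2\Delta)$.

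For terminal labels, interpolate node by node between $P$ and an unsafe model. The violation probability is continuous along this path, so there are unsafe models with violation probability arbitrarily close to $\alpha$. The total-variation distance between single labels then tends to $\alpha-p\le\alpha$. The same argument gives $N\ge1/(2\alpha)$. $\square$

### B.2 PROOF OF THEOREM 3

**Upper bound.** The procedure halves the certified risk level in each phase. Let

$$k^*=\lceil\log_2(1/\alpha)\rceil,\qquad a_k=\max\{2^{-k},\alpha\},\qquad\Lambda=\Lambda(\delta/k^*,K).$$

Start with $c^{(0)}=(2,\dots,2)$. In phase $k=0,\dots,k^*-1$, draw $\lceil\Lambda c^{(k)}_i\rceil$ fresh samples of source $i$. Let $c^{(k+1)}$ minimize $\sum_ic_i$ subject to

$$c\ge c^{(k)},\qquad\widehat\Gamma_c\le(1-\varepsilon/2)a_{k+1}. \tag{16}$$

The feasible set is closed, so a minimizer exists whenever it is nonempty. If it is empty, stop without certifying. If all phases succeed, certify.

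With probability at least $1-\delta$, (11) holds in every executed phase. On this event, we show by induction that $\Gamma_{c^{(k)}}\le a_k$. The case $k=0$ is trivial. If the claim holds for $k$, then every $c\ge c^{(k)}$ satisfies

$$|\widehat\Gamma_c-\Gamma_c|\le\varepsilon a_k/4\le\varepsilon a_{k+1}/2. \tag{17}$$

Together with (16), this gives the claim for $k+1$. A certificate therefore implies $p\le a_{k^*}=\alpha$, which proves soundness.

Now suppose $p\le(1-\varepsilon)\alpha$, and let $c^*$ solve (6). The coordinatewise maximum $c=\max\{c^{(k)},2c^*\}$ satisfies

$$\Gamma_c\le\max\{p,\alpha/2\}\le(1-\varepsilon)a_{k+1}.$$

By (17), it is feasible for (16). Thus every phase succeeds, and $\sum_ic_i^{(k+1)}\le\sum_ic_i^{(k)}+2T$. Since $T\ge d$, we obtain $\sum_ic^{(k)}_i\le2(k+1)T$. The total number of calls is $O((k^*)^2\Lambda T)$, which gives the stated bound.

**Lower bound.** Truncate the given procedure after $M$ calls. Let $m_i$ be its expected number of calls to source $i$ under $P$, and set $c_i=2+4\ell(\alpha)m_i$.

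Suppose that some fault has $p^{J,z}>\alpha c_J$. Since $c_i\ge2$, we have $|J|<\ell(\alpha)$. Define

$$P'_i=(1-1/c_i)P_i+(1/c_i)\,\mathrm{Dirac}(z_i)\quad(i\in J),\qquad P'_i=P_i\quad(i\notin J). \tag{18}$$

This model has violation probability at least $p^{J,z}/c_J>\alpha$.

Run the procedure under $P$, and independently mark each call to a source $i\in J$ with probability $1/c_i$. A run under $P'$ can be coupled to agree with this run until the first mark. The probability of any mark is at most $\sum_{i\in J}m_i/c_i\le1/4$. The procedure thus certifies $P'$ with probability at least $1/2$, contradicting soundness.

Hence $c$ is feasible for (6), and $T\le2d+4\ell(\alpha)M$. $\square$

### B.3 PROOF OF THEOREM 4

**Part (i).** Put $c=n/\Lambda_\Pi$. If $c<2$, no policy is admissible and the learner abstains.

Otherwise, arrange the samples into $n$ independent tables. Let $\widehat V(\pi)$ be the average of $\mathbb E[G^\pi\mid\omega]$ over these tables. Return a maximizer of $\widehat V(\pi)$ subject to

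$$\widehat\Gamma_c(\pi)\le(1-\varepsilon/2)\alpha,$$

and abstain if no policy qualifies.

By Lemma 3, Hoeffding's inequality, and a union bound, with probability at least $1-\delta$ every $\pi\in\Pi$ satisfies both (11) and $|\widehat V(\pi)-V(\pi)|\le\varepsilon W/2$. On this event, (12) shows that any returned policy is feasible.

An admissible policy has $c\ge2\kappa(\pi)$. Hence $\Gamma_c(\pi)\le\max\{p(\pi),\alpha/2\}\le(1-\varepsilon)\alpha$, and the policy qualifies by (13). The bound on $V(\widehat\pi)$ follows.

**Part (ii).** Let $c=2\ell(\alpha)n$ and suppose $\kappa(\pi)>c$. Some fault then satisfies $p^{J,z}(\pi)>\alpha c^{|J|}$, which forces $|J|<\ell(\alpha)$. The policy $\pi$ is infeasible in the model (18).

As a measure, the law of the samples under that model is at least $(1-1/c)^{n|J|}\ge1/2$ times their law under $P$. Soundness gives $\frac12\Pr_P(\widehat\pi=\pi)\le\delta$. $\square$

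## C QUANTILE ESTIMATION AND SHARPNESS

### C.1 PROOF OF COROLLARY 1

Let $c=\alpha^{-1/k}$, and let $F$ be the distribution function of $G$. A fault on $j$ sources changes $G$ by at most $jD$. We apply Proposition 2 twice, each time with accuracy $\varepsilon/2$ and failure probability $\delta/2$.

**Upper endpoint.** Consider the event $\{G<x_0\}$, where $x_0=Q_\alpha-(k-1)D$. Under a fault on fewer than $k$ sources, its probability is at most $\Pr(G<Q_\alpha)\le\alpha$. Larger faults have price at least $1/\alpha$. Thus (9) holds with $\beta=\alpha$.

The event therefore has probability at most $(1+\varepsilon/2)\alpha$ under $\widehat P$. This implies $\widehat Q_{(1+\varepsilon)\alpha}\ge x_0$.

**Lower endpoint.** Choose $j\in\{0,\dots,k-1\}$ to maximize $c^{-j}F(Q_\alpha+jD)$. This index also maximizes over all $j\ge0$, because the omitted values are at most $\alpha\le F(Q_\alpha)$.

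For $x_1=Q_\alpha+jD$, it follows that $F(x_1+iD)\le c^iF(x_1)$ for all integers $i\ge0$. The event $\{G\le x_1\}$ thus satisfies (9) with $\beta=F(x_1)\ge\alpha$. Its probability under $\widehat P$ is at least $(1-\varepsilon)\alpha$, so

$$\widehat Q_{(1-\varepsilon)\alpha}\le x_1\le Q_\alpha+(k-1)D.$$

**Sharpness.** Let $G$ be a sum of $k$ independent rewards in $[-D,0]$. Under $P$, all rewards are zero and $Q_\alpha=0$. Under $P'$, each reward equals $-D$ with probability $\alpha^{1/k}$ and is otherwise zero, so $Q_\alpha=-kD$.

A valid lower confidence bound exceeds $-kD$ with probability at most $1/4$ under $P'$. The two sample laws are within total variation $nk\alpha^{1/k}$. Exceeding $-kD$ with probability at least $3/4$ under $P$ therefore requires $nk\alpha^{1/k}\ge1/2$. $\square$

### C.2 PROOF OF PROPOSITION 1

Allow any of $S$ successor states and rewards in $\{0,-1\}$. Set $\gamma=1$ and $q=-H$, so violation means that every reward is $-1$. Under $P$, rewards are zero and successor states are uniform. We show that each unsafe model is far from $P$, while a mixture of unsafe models is hard to detect.

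**Step 1: Every unsafe model is far away.** Let $P'$ be unsafe, and let $u_t$ be its largest probability of reward $-1$ among nodes at time $t$. Then $\prod_tu_t>\alpha$, so fewer than $\ell(\alpha)$ times have $u_t\le1/2$. At least $H/2$ of the times $1,\dots,H-1$ therefore have a node where this probability exceeds $1/2$. Mark one such node at each of those times.

Let $E$ be the event that a marked node is visited and the first one visited gives reward $0$. Define $E'$ in the same way with reward $-1$. Then $\mathbb P_{P'}(E')\ge\mathbb P_{P'}(E)$ and $\mathbb P_P(E')=0$. Since $H\le S$,

$$\mathbb P_P(E)\ge1-e^{-H/(2S)}\ge\frac H{3S}.$$

It follows that

$$2\,\mathrm{TV}(\mathbb P_P,\mathbb P_{P'})\ge\mathbb P_P(E)-\mathbb P_{P'}(E)+\mathbb P_{P'}(E')\ge\frac H{3S}.$$

Hence $\Delta\ge H/(6S)$.

**Step 2: A hidden path is hard to detect.** Choose states $z_1,\dots,z_H$ independently and uniformly, and define a model $P^z$ as follows.

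- From the initial node, move to $z_1$ with reward $-1$ with probability $2\alpha$.
- From $(t,z_t)$, for $1\le t<H$, move to $z_{t+1}$ with reward $-1$.
- In all other cases, receive reward zero and move uniformly among the states other than $z_{t+1}$.

Each $P^z$ has violation probability $2\alpha$.

Suppose that $N\le(S-1)/20$. Removing the entrance to the hidden path changes the law of $N$ rollouts by at most $2\alpha N\le0.1$ in total variation.

After this removal, average over $z$. The likelihood ratio with respect to $P$ is a product of $H$ independent factors, one for each time. Each factor equals $(S/(S-1))^N$ times the fraction of states that are unvisited at that time. Its second moment is

$$\frac1S\Big(\frac S{S-1}\Big)^N+\Big(1-\frac1S\Big)\Big(\frac{S(S-2)}{(S-1)^2}\Big)^N\le1+\frac{e^{1/20}-1}{S}.$$

The $\chi^2$-divergence is therefore at most $\exp(e^{1/20}-1)-1<0.053$. The corresponding total variation is at most $\frac12\sqrt{0.053}<0.12$.

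A $\delta$-sound procedure thus certifies $P$ within $N$ rollouts with probability at most $\delta+0.22<3/4$. Consequently, any procedure as in the proposition has

$$N>\frac{S-1}{20}\ge\frac S{40}\ge\frac H{240\Delta}.\qquad\square$$
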